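# Three Proxies Elect the Optimum: Delegation with Incomplete Votes and Large Revealed Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proxy voting model of Amanatidis, Filos-Ratsikas, Lazos, Markakis and Papasotiropoulos. Each voter knows her opinion on only some proposals, and she accepts a proxy if their agreements on these exceed their disagreements by at least $k$. Ties in the election favor the better proposal. For $k>0$, the known way to elect an optimal proposal spends $2^{k+1}$ proxies on every group of similarly informed voters. We prove that three coordinated proxies suffice in every election where each voter knows at least $c_1k^2$ proposals, for an absolute constant $c_1$. This holds whichever proposals the voters know, and whichever acceptable proxy each of them picks. For $k\ge2$, two proxies do not suffice. More generally, if $k\ge 2$ and each voter knows at least $s\ge c_2k$ proposals, for another absolute constant $c_2$, the worst-case number of proxies is $\exp(\Theta(1+k^2/s))$. If voters tolerate no disagreement, no bound in terms of $k$ exists. The constructions can give a top score to any proposal, even one that all voters reject.

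**Keywords:** Computational Social Choice; Proxy Voting; Incomplete Preferences

## 1 Introduction

In blockchain governance and on civic participation platforms, nobody can read every proposal. A proposal that almost everyone would support may then lose because few people have seen it. Delegation is a possible remedy: a well-informed proxy publishes a complete ballot, and voters who like the part they can check hand over their votes.

Amanatidis et al. (2023) formalized this process and asked how many proxies are needed to recover the outcome that fully informed voters would choose. Two are enough if voters settle for agreement on half of the proposals they know. For more demanding voters, their guarantees depend on *coherence*, meaning that many voters have examined the same proposals. Without it, their number of proxies can grow linearly with the electorate. Yet coherence is hard to expect when each voter picks her own reading from thousands of proposals.

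We show that coherence is unnecessary once each voter knows enough proposals relative to the margin of agreement that she demands.

### 1.1 Our Setting and Contribution

Voters have intrinsic approval preferences, of which only a part is revealed to them. The proxies, called *dReps*, advertise complete ballots. A voter accepts a dRep if, on her revealed proposals, agreements outnumber disagreements by at least $k$. She votes directly if she accepts none. Our question is the following.

> *How many dReps are needed to elect an optimal proposal in every election where each voter knows at least $s$ proposals?*

We call this number $\lambda^*(k,s)$. The numbers of voters and proposals are unrestricted, so it is not evident that $\lambda^*(k,s)$ is ever finite for $k>0$.

**The best-case assumptions.** As in the original model, the dReps coordinate and ties favor the higher intrinsic score. Our dReps need only the revealed ballots and the name of an optimal proposal. They have no control over the choice of a voter who accepts several of them.

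**Our Results.** There are absolute constants $c_1,c_2$ such that, for every $k\ge2$:

| Revealed proposals per voter | $\lambda^*(k,s)$ | Reference |
|---|---|---|
| $s\ge c_1k^2$ | exactly $3$ | Theorems 1 and 4 |
| $s\ge c_2k$ | $\exp(\Theta(1+k^2/s))$ | Theorems 1 and 5, Proposition 2 |
| $s=k+1$ | $\infty$ | Proposition 3 |

The upper bounds also hold for $k=1$, and the second one allows voters to have different margins. The constants are large and we have not optimized them. The range $k+2\le s<c_2k$ remains open.

The earlier exact results for several dReps work by attracting every voter. No bounded number of dReps can do this in general. Indeed, let $s$ be even, and take any $\lambda$ ballots on $s2^\lambda$ proposals. There are $s$ proposals on which each of the ballots is constant. A voter who knows just these, and approves half of them, accepts no dRep when $k>0$.

We therefore leave some voters unrepresented, and control what they can do. We form two camps of dReps whose ballots have only the target proposal in common. If each camp has at least as many exclusive followers as there are direct voters, no rival can overtake the target. The difficulty is to achieve this even when almost all voters are nearly identical.

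### 1.2 Related Work

The closest work is that of Amanatidis et al. (2023). For $k>0$, they prove that a single dRep has approximation ratio $\Omega(n)$ with $n$ voters. They elect the optimum with two dReps when $k=0$, and with $2^{k+1}$ dReps on coherent instances. In general they use $\min\{n,\gamma2^{k+1}\}$ dReps, where the voters split into $\gamma$ groups that each share $k$ revealed proposals. We borrow two of their devices: the constant ballots, and pairs of ballots that agree on a small block and are opposite elsewhere. Theorem 4 improves their bound even on coherent instances, provided the revealed set is large.

Dargaj, Filos-Ratsikas and Goldberg (2026) classify the complexity of attracting all voters with a given number of delegates. That objective is more demanding than ours. Even on coherent instances it can require $\Omega(k^2)$ dReps, by the discrepancy theorem of Spencer (1985). Anshelevich et al. (2021) bound the number of proxies needed for representation on a line, and Cohensius et al. (2017) study randomly sampled proxies. Halpern et al. (2023) study representation with incomplete votes, without delegation.

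Our separation lemma is a discrete counterpart of the random hyperplane argument of Goemans and Williamson (1995).

## 2 Election Framework and Definitions

We use the model of Amanatidis et al. (2023), writing approval as $+1$ and rejection as $-1$.

**Proposals and Voters.** There is a set $C$ of $m$ proposals and a set $N$ of $n$ voters. Integer weights are represented by copies of voters. Voter $i$ has intrinsic preferences $v_i\in\{\pm1\}^C$ and a revealed set $R_i\subseteq C$ of size $m_i$. Her revealed ballot $\hat v_i$ equals $v_i$ on $R_i$ and is $0$ elsewhere. An instance is *coherent* if all revealed sets coincide.

**dReps and Agreement Threshold.** A dRep advertises a ballot $t\in\{\pm1\}^C$. It *attracts* voter $i$ if it disagrees with her on at most $\lfloor(m_i-k_i)/2\rfloor$ proposals of $R_i$. Equivalently,
$$\langle t,\hat v_i\rangle\ge k_i .$$
Unless we say otherwise, all $k_i$ equal one integer $k\ge1$. An attracted voter delegates to an arbitrary dRep that attracts her, and that dRep's ballot is cast in her name. Every other voter approves the proposals $j$ with $\hat v_i(j)=1$.

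**Approval Voting Winners.** The *score* of a proposal is its number of approvals after delegation. A proposal is *optimal* if it has the most intrinsic approvals. A proposal of maximum score wins, with ties broken in favor of more intrinsic approvals.

**Definition 1.** A set of dReps *secures* a proposal $o$ if $o$ has maximum score for every choice that the attracted voters may make.

Securing an optimal proposal guarantees an optimal winner. We let $\lambda^*(k,s)$ be the least number of dReps that can guarantee an optimal winner in every instance with all $m_i\ge s$. It is $\infty$ if there is no such number.

**Removing the Target.** In our positive results every dRep approves the target $o$, so we describe ballots on $C'=C\setminus\{o\}$ only. Let $u_i$ be the restriction of $\hat v_i$ to $C'$. A ballot $t$ attracts $i$ exactly when
$$\langle t,u_i\rangle\ge\tau_i,\qquad\text{where }\tau_i:=k_i-\hat v_i(o).$$
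Let $Q_i^+$ and $Q_i^-$ be the sets on which $u_i$ is $+1$ and $-1$. We write $\|\cdot\|$ for the $\ell_1$ norm, and set
$$s_i=\|u_i\|\ge m_i-1,\qquad \sigma=\min_i s_i,\qquad h=k+1 .$$
With a common margin $k$, we have $h-2\le\tau_i\le h$.

Both upper bounds use the following criterion.

**Lemma 1.** Let $D=D_0\cup D_1\cup D_2$ be a set of dReps that all approve $o$. Suppose that no other proposal is approved both by a member of $D_1$ and by a member of $D_2$. For $a\in\{1,2\}$, let $Z_a$ be the set of voters attracted by no member of $D_0\cup D_a$, and let $U=Z_1\cap Z_2$. If
$$|Z_1|\ge2|U|\quad\text{and}\quad|Z_2|\ge2|U|,$$
then $D$ secures $o$. If both inequalities are strict, $o$ is the only proposal of maximum score.

*Proof.* Every voter outside $U$ delegates, so $o$ scores at least $n-|U|$. Any $j\ne o$ is rejected by all of $D_1$ or by all of $D_2$, say the former. The voters of $Z_2\setminus U$ must delegate to members of $D_1$. Hence $j$ scores at most $n-|Z_2|+|U|\le n-|U|$. The last inequality is strict under the strict hypothesis. ∎

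**Probabilistic Tools.** Let $Y_\ell$ be a sum of $\ell\ge1$ independent uniform signs. We use the following standard facts, in which $c,c'>0$ are absolute constants.

- **(F1)** If $X$ is a sum of at most $\ell$ independent $[0,1]$-valued variables and $x\ge0$, then $\Pr[X\ge\mathbb EX+x]\le e^{-2x^2/\ell}$. In particular, $\Pr[Y_\ell\ge x]\le e^{-x^2/(2\ell)}$ (Hoeffding, 1963).
- **(F2)** $\Pr[Y_\ell\ge x]\ge e^{-c(1+x^2/\ell)}$ for $0\le x\le\ell$.
- **(F3)** $\Pr[Y_\ell=x]\le1/\sqrt\ell$ for all $x$. If $|x|\le\sqrt\ell$ and $x\equiv\ell\pmod2$, then $\Pr[Y_\ell=x]\ge c'/\sqrt\ell$.
- **(F4)** For independent bits, two increasing events are nonnegatively correlated, and an increasing and a decreasing event are nonpositively correlated (Harris, 1960).

Facts (F2) and (F3) are the usual consequences of Stirling's formula.

## 3 Theoretical Findings

We begin with the limitations. All three hold however the attracted voters choose among dReps. The first shows that large revealed sets never make two dReps enough.

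**Theorem 1.** For every $k\ge2$ and every $s$, there is a coherent instance with all $m_i\ge s$ in which two dReps cannot elect the optimal proposal.

*Proof.* Choose $r\ge\max\{s,k\}$ with $r-k$ odd, and let $M=2^r+1$. Proposals $1,\dots,r$ are revealed to everybody. One more proposal $o$ is hidden from everybody and intrinsically approved by everybody. For each $u\in\{\pm1\}^r$ with $f$ negative entries, there are $M^{r-f}$ voters with revealed ballot $u$. Thus $o$ is the unique optimum, and for every $f\ge1$:

$(*)$ the voters of any one ballot with $f-1$ negative entries outnumber all voters with at least $f$ negative entries.

Let $t,t'$ be the two advertised ballots on $\{1,\dots,r\}$, possibly equal, and let $T,T'$ be the sets they approve. Inner products have the parity of $r$, so none equals $k$. If $A$ is the set of attracted voters, then $o$ scores at most $|A|$.

Suppose first that some $j$ lies in $T\cap T'$. Set $u(j)=1$, and let $u$ oppose both ballots on the other coordinates where they agree. On the coordinates where they differ, choose $u$ so that its inner product with $t$ there lies in $\{-1,0,1\}$. Then $\langle t,u\rangle$ and $\langle t',u\rangle$ are at most $2\le k$, and hence less than $k$. The voters with ballot $u$ vote directly, so $j$ scores more than $|A|$.

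Suppose now that $T\cap T'=\emptyset$. Then $t+t'\le0$, so at most one dRep attracts the all-approving voters. If neither does, proposal $1$ beats $o$ by $(*)$. Otherwise, say that $t$ does, so that $2|T|-r\ge k+1$. Put
$$f=\tfrac12\,(k+1+r-2|T'|).$$
This is an integer with $1\le f\le|T|$. Every voter attracted by $t'$ has at least $f$ negative entries.

Let $u$ have exactly $f-1$ negative entries, all in $T$. Then $\langle t',u\rangle=k-1$ and $\langle t+t',u\rangle\le0$, so neither dRep attracts $u$. Moreover, $u$ approves some $j\in T$. By $(*)$, the voters with ballot $u$ outnumber those who delegate to $t'$. Thus $j$ scores more than $|A|$. ∎

Next, the number of dReps must grow when $s$ is much smaller than $k^2$.

**Proposition 2.** For $s\ge k$, we have $\lambda^*(k,s)\ge\frac14e^{k^2/(2s)}$.

*Proof.* Take one voter for each ballot on $s$ commonly revealed proposals, and add a hidden proposal $o$ that all voters approve. By (F1), a dRep attracts at most $e^{-k^2/(2s)}n$ voters. With fewer dReps than stated, fewer than $n/4$ voters delegate. Then $o$ scores less than $n/4$, while every other proposal scores more than $n/4$. ∎

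Finally, some assumption on the revealed sets is needed for any bound at all.

**Proposition 3.** For $k\ge2$, we have $\lambda^*(k,k+1)=\infty$.

*Proof.* Fix $\lambda$. Take two proposals $o,b$ and $r>\max\{k,2^\lambda\}$ further ones. For every $k$-subset of the latter and every sign pattern on it, create a voter who reveals that pattern and her approval of $b$. Add one voter who reveals her rejection of $b$ and of $k$ further proposals. Everybody approves the hidden proposal $o$ and rejects all other hidden proposals, so $o$ is the unique optimum.

These voters tolerate no disagreement, so $b$ always scores at least $n-1$. Given $\lambda$ dReps, some two of the $r$ proposals are treated alike by every dRep. At least two voters reveal opposite opinions on this pair, and they do not delegate. Hence $o$ scores at most $n-2$. ∎

### 3.1 Three dReps

Our main result matches Theorem 1.

**Theorem 4.** There is an absolute constant $c_1$ with the following property. If all voters have margin $k\ge1$ and $m_i\ge c_1k^2$, then any proposal $o$ can be secured by three dReps. Given $o$ and the revealed ballots, they can be found in expected polynomial time.

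The proof compares two probabilities for a random pair of ballots: that the pair separates two given voters, and that it attracts a given voter not at all. Both may be tiny. We bound the first from below and the second from above in terms of one quantity, the relative distance
$$\rho(u,u')=\frac{\|u-u'\|}{\|u\|+\|u'\|}\in[0,1].$$
The lower bound has to be valid down to the smallest distance at which separation is possible.

**Lemma 2.** There are absolute constants $\alpha>0$ and $s_0$ such that the following holds. Let $u,u'$ be vectors with entries in $\{-1,0,1\}$ and norms at least $s_0$. Let $x,y\in\{1,\dots,10\}$ satisfy $x\equiv\|u\|\pmod2$ and $x+y\le\|u-u'\|$. Then, for a uniformly random sign vector $z$,
$$\Pr\big[\langle z,u\rangle\ge x\ \text{ and }\ \langle z,u'\rangle\le-y\big]\ \ge\ \alpha\,\rho(u,u').$$

*Proof.* Let $E$ be the set of coordinates where $u=u'\ne0$, and $J$ the set where $u\ne u'$. Put $\ell=|E|$ and $d=\|u-u'\|$. Since $u(j)u'(j)\le0$ on $J$, we have $\|u\|+\|u'\|=2\ell+d$.

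Suppose that $\ell<d$. Both norms are at least $\ell$, the larger is at least $3\ell/2$, and $\langle u,u'\rangle\le\ell$. So the correlation of $\langle z,u\rangle$ and $\langle z,u'\rangle$ is at most $\sqrt{2/3}$. Two standard Gaussians with correlation $\kappa$ have signs $(+,-)$ with probability $\arccos(\kappa)/(2\pi)$, which exceeds $0.09$ for $\kappa\le\sqrt{2/3}$. Our probability is therefore at least $1/20$ once $s_0$ is large. Otherwise there would be a sequence of counterexamples with norms tending to infinity and convergent correlations, contradicting the bivariate central limit theorem.

Suppose now that $\ell\ge d$, so that $\ell\ge s_0/2$. After changing the signs of some coordinates, we have $u\ge0\ge u'$ on $J$. Define
$$G=\sum_{j\in E}z_ju(j),\qquad A=\sum_{j\in J}z_ju(j),\qquad B=-\sum_{j\in J}z_ju'(j).$$
The sums $A$ and $B$ are increasing in $z$, have $d$ nonzero terms between them, and are jointly independent of $G$. The event of the lemma is
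$$G\in I:=[\,x-A,\ B-y\,].$$
We show that, with probability $\Omega(1)$, the interval $I$ contains $\Omega(\sqrt d)$ integers that have the parity of $\ell$ and absolute value at most $\sqrt\ell$.

- Let $d\le1600$. With probability $\Omega(1)$ we have $z=1$ on all of $J$. Then $A+B=d\ge x+y$, so $x-A\in I$. Since $\|u\|=\ell+A$, this integer has the parity of $\ell$. Its absolute value is at most $1610$, which is below $\sqrt\ell$ for large $s_0$.
- Let $d>1600$. One of $A,B$ has at least $d/2$ terms. By (F2) and (F4), with probability $\Omega(1)$ it is at least $\sqrt d$ while the other is nonnegative. Then $I$ contains $[10,\sqrt d-10]$ or its negative. Each of these contains at least $\sqrt d/5$ integers of either parity.

By (F3), $\Pr[G\in I]=\Omega(\sqrt{d/\ell})$. Finally, $\sqrt{d/\ell}\ge\sqrt{\rho(u,u')}\ge\rho(u,u')$. ∎

*Proof of Theorem 4.* Since $h\le2k$ and $\sigma\ge c_1k^2-1$, we can choose $c_1$ so that
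$$\sigma\ge2s_0,\qquad h\le\frac{\sigma}{300},\qquad\frac{18h}{\sqrt\sigma}\le\frac{\alpha}{48}.\tag{1}$$

The first dRep approves everything and forms $D_0$. Let $W$ be the set of voters it does not attract. If $W$ is empty, this dRep alone secures $o$, so assume otherwise. Every $i\in W$ has $|Q_i^+|-|Q_i^-|<h$, and hence $|Q_i^-|\ge s_i/3$. For $i,i'\in W$, write $\Delta(i,i')=\|u_i-u_{i'}\|$ and $\rho(i,i')=\rho(u_i,u_{i'})$.

The other two dReps depend on a *reference voter* $w\in W$, to be chosen later. Let $K$ be a uniformly random $h$-element subset of $Q_w^-$, and let $z$ be a uniformly random sign vector on $C'\setminus K$. Define
$$t^{\pm}(j)=\begin{cases}-1,&\text{if } j\in K,\\ \pm z_j,&\text{otherwise.}\end{cases}$$
No proposal of $C'$ is approved by both ballots. We have $\langle t^\pm,u_i\rangle=a_i\pm b_i$, where
$$a_i=-\sum_{j\in K}u_i(j)\le h,\qquad b_i=\sum_{j\notin K}z_ju_i(j).$$
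Note that $a_w=h$.

Let $\zeta^\pm$ be the fraction of $W$ not attracted by $t^\pm$, and let $\nu$ be the fraction attracted by neither. By Lemma 1, it suffices to find an outcome with $\zeta^+\ge2\nu$ and $\zeta^-\ge2\nu$. We need two claims, valid for every fixed $w$.

**Claim 1.** A voter $i\in W$ is attracted by neither $t^+$ nor $t^-$ with probability at most $\frac{\alpha}{48}\rho(i,w)$.

*Proof of Claim 1.* The event implies $|b_i|<h-a_i$. Given $K$, at most $h-a_i$ integers of the relevant parity satisfy this inequality. By (F3), $b_i$ takes each of them with probability at most $2/\sqrt\sigma$. Moreover,
$$\mathbb E[h-a_i]=\frac h{|Q_w^-|}\sum_{j\in Q_w^-}|u_i(j)-u_w(j)|\ \le\ h\min\Big\{2,\frac{3\Delta(i,w)}{s_w}\Big\}\ \le\ 9h\,\rho(i,w).$$
The last step uses
$$\rho(i,w)\ge\frac{\Delta(i,w)}{2s_w+\Delta(i,w)},\tag{2}$$
which holds because $s_i\le s_w+\Delta(i,w)$. The claim now follows from (1). ∎

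**Claim 2.** Let $i,i'\in W$. With probability at least $1/2$ over $K$, the restrictions of $u_i$ and $u_{i'}$ to $C'\setminus K$ have distance at least $\min\{\Delta(i,i'),13\}$ and relative distance at least $\rho(i,i')/2$. Their norms are always at least $s_0$.

*Proof of Claim 2.* Each coordinate lies in $K$ with probability at most $3h/\sigma\le1/100$. By Markov's inequality, with probability at least $1/2$, deleting $K$ reduces the distance by at most $\Delta(i,i')/50$. If $\Delta(i,i')<50$, the distance is then unchanged. Otherwise it remains at least $49$. The norms do not increase, and they fall by at most $h$. ∎

We distinguish two cases.

*Case 1: every $w\in W$ has fewer than half of $W$ within distance $6$.* Choose $w$ uniformly from $W$. Let $\bar\rho$ be the mean of $\rho(i,i')$ over independent uniform $i,i'\in W$. Claim 1 gives
$$\mathbb E[\nu]\le\alpha\bar\rho/48 .$$

Pairs at distance at least $7$ account for at least a quarter of $\bar\rho$. To see this, fix $i'$. More than half of the voters $i$ have $\Delta(i,i')\ge7$, and by (2) each of them has $\rho(i,i')\ge2/s_{i'}$. The other voters have $\rho(i,i')\le6/s_{i'}$. The same estimate gives $\bar\rho\ge1/m$.

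Since $a_i\le h\le\tau_i+2$, a voter with $b_i\ge3$ is not attracted by $t^-$, and a voter with $b_i\le-3$ is not attracted by $t^+$. Let $\Delta(i,i')\ge7$. For each $K$ as in Claim 2, apply Lemma 2 with $y=3$ and with the $x\in\{3,4\}$ of the right parity. This yields
$$\Pr[b_i\ge3\text{ and }b_{i'}\le-3]\ge\tfrac\alpha4\,\rho(i,i').$$
Averaging over pairs gives $\mathbb E[\zeta^+\zeta^-]\ge\alpha\bar\rho/16$. Therefore
$$\mathbb E[\zeta^+\zeta^--2\nu]\ \ge\ \frac{\alpha\bar\rho}{48}\ \ge\ \frac{\alpha}{48m}.$$
The variable on the left is at most $1$, so it is positive with probability $\Omega(1/m)$. When it is positive, both $\zeta^+$ and $\zeta^-$ exceed $2\nu$.

*Case 2: some $w\in W$ has at least half of $W$ within distance $6$.* Use this $w$ as the reference voter. Choose $x\in\{9,10\}$ with $x\equiv s_w-h\pmod2$, and let $\mathcal G$ be the event $b_w\ge x$. By (F2), it has probability $\Omega(1)$. On $\mathcal G$, every voter $i$ satisfies
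$$\langle t^+,u_i\rangle\ge h+x-\Delta(i,w),\qquad\langle t^-,u_i\rangle\le h-x+\Delta(i,w).\tag{3}$$
So the voters within distance $6$ of $w$ are attracted by $t^+$ and not by $t^-$. Thus $\zeta^-\ge\frac12+\nu\ge2\nu$ throughout $\mathcal G$.

It remains to obtain $\zeta^+\ge2\nu$. For $i\in W$, put $y_i=h-\tau_i+1\in\{1,2,3\}$. Call $i$ *exposed* if $\Delta(i,w)\ge x+y_i$. By (3), a voter who is not exposed is attracted by $t^+$ throughout $\mathcal G$, and there she contributes to neither $\zeta^+$ nor $\nu$.

An exposed voter is not attracted by $t^+$ when $b_i\le-y_i$. Claim 2 and Lemma 2, applied to the pair $(w,i)$, give
$$\Pr[\mathcal G\text{ holds and }t^+\text{ does not attract }i]\ge\tfrac\alpha4\,\rho(i,w).$$
Together with Claim 1, this yields
$$\mathbb E\big[(\zeta^+-2\nu)\mathbf 1_{\mathcal G}\big]\ \ge\ \frac1{|W|}\sum_{i\text{ exposed}}\Big(\frac\alpha4-\frac\alpha{24}\Big)\rho(i,w).$$
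If some voter is exposed, the right-hand side is $\Omega(1/(nm))$. Then, with probability $\Omega(1/(nm))$, the event $\mathcal G$ holds and $\zeta^+>2\nu$. If no voter is exposed, $\nu=0$ throughout $\mathcal G$.

In both cases a trial succeeds with probability $\Omega(1/(nm))$. Which case applies, and whether a trial has succeeded, can be checked in polynomial time. This completes the proof. ∎

In Case 1 the inequalities of Lemma 1 are strict, so $o$ wins there under every tie-breaking rule.

### 3.2 Beyond Quadratic Revealed Sets

When $s$ is much smaller than $k^2$, a pair of ballots may attract almost nobody. We now show that the resulting lower bound, Proposition 2, is tight up to the constant in the exponent for all $s\ge c_2k$. Here the voters may have different margins.

**Theorem 5.** There is an absolute constant $c_2$ with the following property. Let $k\ge1$ and $s\ge c_2k$. If $0\le k_i\le k$ and $m_i\ge s$ for every voter, then any proposal $o$ can be secured by $\exp(O(1+k^2/s))$ dReps.

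*Proof.* One camp will be a single dRep approving a set $T\subseteq C'$. The other will consist of $g$ dReps approving random subsets of $C'\setminus T$.

We first fix the parameters. Let $c$ be the constant of (F2), and put
$$L=\sqrt{1+h^2/\sigma},\qquad \Lambda=\beta L,\qquad g=\lceil e^{\beta L^2}\rceil,$$
$$p=e^{-48cL^2},\qquad \delta=\tfrac1{64}\,e^{-c(1+1600\Lambda^2)} .$$
We choose the absolute constant $\beta\ge2$ so large that, for all $L\ge1$,
$$g\,e^{-\Lambda^2/2}\le\tfrac1{10},\qquad e^{-gp}\le\tfrac{\delta}{100}.\tag{4}$$
This is possible because $\ln g=O(\beta L^2)$ and $\ln(1/\delta)=O(\beta^2L^2)$, while $gp\ge e^{(\beta-48c)L^2}$. Next, $L^2/\sigma=1/\sigma+h^2/\sigma^2$ tends to $0$ as $c_2$ grows, uniformly in $k$. So we can choose $c_2$ such that
$$h\le\frac\sigma{24},\qquad\Lambda\le\frac{\sqrt\sigma}{400},\qquad e^{-\sigma/24}\le\frac\delta{20}.\tag{5}$$

Write $u_i(T)=\sum_{j\in T}u_i(j)$, and identify a set with the ballot that approves it. Thus $T$ attracts $i$ exactly when $2u_i(T)-u_i(C')\ge\tau_i$.

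Let $D_0$ consist of the ballots $C'$ and $\emptyset$, and let $W$ be the set of voters attracted by neither. If $W$ is empty, $D_0$ secures $o$. Otherwise let $\mu$ be the uniform distribution on $W$. Every $i\in W$ satisfies
$$|u_i(C')|<\tau_i\le h,$$
so $\tau_i>0$ and $|Q_i^+|\ge s_i/3$.

For $T\subseteq C'$, define three subsets of $W$:

- $F(T)$, the *loyal* voters, who have $u_i(T)\ge\Lambda\sqrt{s_i}$;
- $Z(T)$, the voters not attracted by $T$;
- $B(T)$, the *blocked* voters, who lie in $Z(T)$ and have $|Q_i^+\cap T|>\frac34|Q_i^+|$.

The second camp is unlikely to attract a loyal voter, and it may be unable to attract a blocked one. We therefore need many of the former and few of the latter.

**Claim 3.** There is a set $T$ with
$$\mu(F(T))\ge\delta\qquad\text{and}\qquad\mu(B(T))\le\tfrac1{10}\min\{\mu(F(T)),\,\mu(Z(T))\}.$$

*Proof of Claim 3.* Say that $i'$ *deviates from* $i$ if $u_{i'}$ differs from $u_i$ on at least $s_i/100$ coordinates of the support of $u_i$.

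*Case 1: $i'$ deviates from $i$ for at least a quarter of the pairs $(i,i')\in W^2$.* Let $z$ be a uniformly random sign vector on $C'$, and let $T=\{j:z_j=1\}$. Fix such a pair, and let $J$ be the part of the support of $u_i$ on which $u_{i'}$ differs from $u_i$.

By (5), $4\Lambda\sqrt{s_i}\le s_i/100\le|J|$. So (F2) gives
$$\Pr\Big[\sum_{j\in J}z_ju_i(j)\ge4\Lambda\sqrt{s_i}\Big]\ge64\delta .$$
On $J$ we have $u_{i'}(j)\in\{0,-u_i(j)\}$. Hence this event and the event $\sum_{j\in J}z_ju_{i'}(j)\le0$ are both increasing in the signs $z_ju_i(j)$. By (F4), they hold together with probability at least $32\delta$.

Independently, by (F1) and symmetry, with probability at least $\frac12-e^{-2}>\frac14$ we have
$$\sum_{j\notin J}z_ju_i(j)\ge-2\sqrt{s_i}\qquad\text{and}\qquad\sum_{j\notin J}z_ju_{i'}(j)\le0 .$$
Suppose all four events hold. Then $\langle z,u_{i'}\rangle\le0<\tau_{i'}$, so $i'\in Z(T)$. Also $\langle z,u_i\rangle\ge3\Lambda\sqrt{s_i}$, and $h\le\Lambda\sqrt{s_i}$, so
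$$u_i(T)=\tfrac12\big(\langle z,u_i\rangle+u_i(C')\big)\ge\Lambda\sqrt{s_i}$$
and $i\in F(T)$. Averaging over pairs gives $\mathbb E[\mu(F(T))\,\mu(Z(T))]\ge2\delta$.

By (F1), voter $i$ is blocked with probability at most $e^{-|Q_i^+|/8}\le e^{-\sigma/24}\le\delta/20$. So some $T$ satisfies
$$\mu(F(T))\,\mu(Z(T))\ge\delta+10\,\mu(B(T)),$$
which implies the claim.

*Case 2: this happens for fewer than a quarter of the pairs.* By averaging, there is a $w\in W$ such that, for at least half of the voters $i\in W$, neither of $i,w$ deviates from the other. Each of these voters has $s_i\le2s_w$ and
$$\|u_i-u_w\|\le(s_i+s_w)/100\le3s_w/100 .$$

Choose $T$ at random as follows. Split $Q_w^+$ into pairs, with at most one element left over, and put one uniformly chosen element of each pair into $T$. Exclude all of $Q_w^-$. Include each remaining proposal with probability $1/2$. All choices are independent.

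In every outcome, each of the voters described above has
$$u_i(T)\ \ge\ \frac{s_w}6-1-\frac{3s_w}{100}\ \ge\ \frac{s_w}{10}\ \ge\ \frac{s_i}{20}\ \ge\ \Lambda\sqrt{s_i}.$$
Hence $\mu(F(T))\ge1/2$ always.

Now $Z(T)$ may be arbitrarily small, so we must bound the blocked voters relative to it. Fix any $i\in W$. The quantity $|Q_i^+\cap T|$ is a sum of at most $|Q_i^+|$ independent $\{0,1\}$-valued variables, with mean at most $|Q_i^+|/2$. By (F1), it exceeds $\frac34|Q_i^+|$ with probability at most $e^{-\sigma/24}\le1/20$.

Each of our binary choices contributes a value in $\{-1,0,1\}$ to $u_i(T)$, and it contributes the positive part of that value to $|Q_i^+\cap T|$. We can therefore order the two outcomes of each choice so that both quantities are increasing. The event $i\in Z(T)$ is then decreasing, and (F4) gives
$$\Pr[i\in B(T)]\le\tfrac1{20}\Pr[i\in Z(T)].$$
Summing over $i$, we find a $T$ with $\mu(B(T))\le\mu(Z(T))/20$. Since $\mu(F(T))\ge1/2\ge\delta$, the claim follows. ∎

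Fix $T$ as in Claim 3, and abbreviate the three sets to $F,Z,B$. Let $D_1=\{T\}$, and let $D_2$ consist of $g$ independent, uniformly random subsets of $C'\setminus T$. For a ballot $t$ of $D_2$, the inner product $\langle t,u_i\rangle$ is distributed as
$$Y_{\ell_i}-u_i(T),$$
where $\ell_i\le s_i$ is the size of the support of $u_i$ outside $T$, and $Y_0=0$.

By (F1), such a ballot attracts a given loyal voter with probability at most $e^{-\Lambda^2/2}$. By (4) and Markov's inequality, with probability at least $4/5$, the set $D_2$ attracts at most half of $F$.

A voter $i\in Z\setminus B$ has $u_i(T)<h$ and $\ell_i\ge|Q_i^+|/4\ge\sigma/12\ge2h$. By (F2), each ballot of $D_2$ attracts her with probability at least
$$\Pr[Y_{\ell_i}\ge2h]\ge e^{-c(1+48h^2/\sigma)}\ge p .$$
By (4) and Markov's inequality, with probability at least $9/10$, the voters of $Z\setminus B$ not attracted by $D_2$ have measure at most $\delta\mu(Z)/10$.

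Fix an outcome in which both conclusions hold. In the notation of Lemma 1, we have $Z_1=Z$ and $\mu(Z_2)\ge\mu(F)/2$, while
$$\mu(U)\le\mu(B)+\tfrac{\delta}{10}\,\mu(Z)\le\tfrac15\min\{\mu(F),\mu(Z)\}.$$
So Lemma 1 applies. We have used at most $g+3=\exp(O(1+k^2/s))$ dReps. ∎

Taking $o$ to be optimal and combining the bounds gives the announced answer.

**Corollary 6.** Let $k\ge2$. If $s\ge c_1k^2$, then $\lambda^*(k,s)=3$. If $s\ge c_2k$, then $\ln\lambda^*(k,s)=\Theta(1+k^2/s)$. In both ranges the lower bounds hold already on coherent instances.

*Proof.* Theorems 4 and 5 give the upper bounds. Theorem 1 and Proposition 2 use coherent instances, and they give $\lambda^*(k,s)\ge\max\{3,\frac14e^{k^2/(2s)}\}$. ∎

## 4 Discussion and Future Directions

In the ranges of Corollary 6, the number of proxies is governed by how much each voter knows relative to the margin she demands. Assuming coherence saves no proxy in the worst case when $s\ge c_1k^2$, and at most a constant factor in the exponent when $s\ge c_2k$.

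The results also show a risk of delegation. The proof of Theorem 4 never uses the quality of the target. Under its assumptions, three colluding dReps can give a top score to a proposal that every voter has examined and rejected. In Case 1 of that proof the proposal wins outright, although every delegating voter has verified her agreement condition.

Several directions remain open.

- *Voters close to unanimity.* Proposition 3 concerns voters who tolerate no disagreement. We do not know whether tolerating a single one makes the number of dReps bounded, that is, whether $\lambda^*(k,k+2)$ is finite.
- *The constant in the exponent.* Proposition 2 gives $1/2$. It would be interesting to know whether this is the true value when $k\ll s\ll k^2$.
- *Competing dReps.* Our dReps face no rivals. Since they can secure a bad proposal as easily as a good one, it matters whether a few independent dReps can always break their hold on the election.
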